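\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Optimal lags for minimum distance estimation of the memory parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies which $m$ sample autocorrelations a minimum distance estimator of the memory parameter $d$ should use. The criterion is the asymptotic variance under optimal weighting, with or without bias correction; for $d\geq 1/4$ the autocorrelations enter through ratios. For fractional white noise with $-1/2<d\leq 0$, we prove that the lags $1,\dots,m$ are the unique best choice, for every $m$. In the same model, as $m\to\infty$, these lags stop being optimal at the sharp threshold $d=(1+o(1))/(2m)$. For an ARFIMA$(p,d,q)$ process with fixed $0<d<1/2$ and nonsingular information matrix, we find the smallest excess over the efficiency bound that $m$ lags can achieve, up to a factor $1+o(1)$. We also find the limiting density of the optimal lags, which has unbounded support.
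\end{abstract}

\section{Introduction}

The ARFIMA$(p,d,q)$ model (Granger and Joyeux, 1980; Hosking, 1981) describes the persistence of a time series through the memory parameter $d$. A simple way to estimate it is to match a few sample autocorrelations with their theoretical values. This is the minimum distance estimator (MDE) of Tieslau {\it et al.} (1996). Mayoral (2007) and Zevallos and Palma (2013) apply the idea to residuals and to filtered series. Lana {\it et al.} (2018) match the sample autocorrelations with an approximation of their expectations, and obtain the bias corrected minimum distance estimator (BCMDE).

Bias correction does not change the asymptotic variance, and the best weighting matrix is known. What remains to be improved is the set of lags. Lana {\it et al.} (2018, Section 4) allow arbitrary lags and ask which ones should be chosen. They suggest $1,\dots,m$, on the evidence of Tieslau {\it et al.} (1996) that an initial block of consecutive lags is better than a later block. Related choices have been examined by Andersen and S{\o}rensen (1996) for volatility models and by Kent and Wood (1997) for the fractal dimension. We know of no published result that compares $1,\dots,m$ with all other sets of $m$ lags for these estimators.

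The objective of this work is to make that comparison. For fractional white noise with $d\leq 0$, we show that the suggested choice cannot be improved, whatever the value of $m$. For large $m$ it remains optimal up to $d=(1-\epsilon)/(2m)$, and it is not optimal for any $d\in[(1+\epsilon)/(2m),1/2)$. For a general ARFIMA process with fixed $0<d<1/2$, we prove an asymptotic lower bound for all sets of $m$ lags and construct sets that attain it, constant included. In the case of fractional white noise, the best $m$ lags are then worth a multiple of $m^{1+4d}$ consecutive ones.

Some of the tools are borrowed. The efficiency of sample autocovariances has been related to the spectral scores by Porat (1987) and Kakizawa and Taniguchi (1994). Adenstedt (1974) used classical orthogonal polynomials for fractional spectra. The description of an optimal design by a limiting density goes back to Sacks and Ylvisaker (1966). The periodic problem of Section 4 resembles the lattice model of Hubbard (1978), with free weights in place of equal charges.

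Section 2 defines the estimators and their variance. Section 3 determines when the first $m$ lags are optimal. Section 4 treats the optimal lags under long memory, Section 5 gives a numerical illustration and Section 6 concludes. The longer proofs are in the Appendix.

\section{ARFIMA processes and minimum distance estimators}

This section fixes the assumptions and writes the asymptotic variance as the solution of an approximation problem.

\subsection{Definition of the model}

Throughout, $X_t-\mu=(1-B)^{-d}\phi(B)^{-1}\theta(B)Z_t$, where $B$ is the backward shift, $|d|<1/2$, and the $Z_t$ are i.i.d.\ with zero mean, positive variance and finite fourth moment. The polynomials $\phi$ and $\theta$, of orders $p$ and $q$, have no roots in the closed unit disc. The vector $\lambda$ collects their coefficients and $d$. The case $p=q=0$ is fractional white noise.

Let $x=x(\omega)=2-2\cos\omega$. The spectral density is proportional to $f=x^{-d}g$, where $g$ is $|\theta(e^{i\omega})/\phi(e^{i\omega})|^2$ rescaled so that $g(0)=1$. Let $H$ be the space of real, even, square integrable functions on $[-\pi,\pi]$, with
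$$\ip{y}{z}=\frac{1}{4\pi}\int_{-\pi}^{\pi}y(\omega)z(\omega)\,d\omega .$$
We use this notation whenever $yz$ is integrable.

The scores $s_j=\partial\log(x^{-d}|\theta/\phi|^2)/\partial\lambda_j$ satisfy $\ip{s_j}{1}=0$, and the score of $d$ is $s=-\log x$. We assume that the information matrix $I=(\ip{s_i}{s_j})$ is nonsingular. Let $S$ be the span of $1$ and the scores, and put
$$s^*=\sum_j(I^{-1})_{dj}s_j,\qquad v_\infty=\|s^*\|^2=(I^{-1})_{dd}.$$
Thus $v_\infty$ is the Gaussian efficiency bound for $d$. It equals $6/\pi^2$ for fractional white noise.

\subsection{Estimation from a set of lags}

Let $\hat\gamma_k=(T-k)^{-1}\sum_{t=1}^{T-k}(X_t-\bar X)(X_{t+k}-\bar X)$ and $\hat\rho_k=\hat\gamma_k/\hat\gamma_0$. Let $K$ be a finite set of positive lags, fixed as $T\to\infty$, and write $[m]=\{1,\dots,m\}$.

For $d<1/4$ we match the vector $\hat\tau=(\hat\rho_k)_{k\in K}$. For $d\geq1/4$ this vector converges more slowly than $T^{-1/2}$, but the slow term cancels in differences of sample autocovariances (Hosking, 1996). In this range we match the ratios
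$$\hat\tau=\big((1-\hat\rho_k)/(1-\hat\rho_{k_1})\big)_{k\in K\setminus\{k_1\}},\qquad k_1=\min K.$$
Define $\tau(\lambda)$ by replacing each $\hat\gamma_k$ with $\gamma_k$, and $\tau_T(\lambda)$ by replacing it with $E(\hat\gamma_k)$. Given a positive definite $W$, the MDE minimizes $(\hat\tau-\tau)'W(\hat\tau-\tau)$ and the BCMDE minimizes $(\hat\tau-\tau_T)'W(\hat\tau-\tau_T)$.

Let $C$ be the asymptotic covariance matrix of $\sqrt T(\hat\tau-\tau)$, let $D=\partial\tau/\partial\lambda'$, and let $\mathbf e_d$ be the coordinate vector of $d$. Define
$$v(K)=\min\{c'Cc:\ D'c=\mathbf e_d\},$$
with $\min\emptyset=\infty$. We call $K$ {\it optimal} if it minimizes $v$ among the sets of the same size. Finally, let $V_K$ consist of the functions $fP\in H$ in which $P$ is a linear combination of $1$ and $\cos k\omega$, $k\in K$. The orthogonal projections onto $V_K$ and $S$ are $\Pi_K$ and $\Pi_S$.

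\begin{proposition}
If $D$ has full column rank, the MDE and the BCMDE, computed over a small enough neighborhood of the true parameter, are asymptotically normal. The asymptotic variance of $\sqrt T(\hat d-d)$ is at least $v(K)$, with equality for $W=C^{-1}$. For every $K$,
\begin{equation}\label{var}
v(K)=\min\{\|z\|^2:\ z\in V_K,\ \Pi_Sz=s^*\}.
\end{equation}
Proof in Appendix A.
\end{proposition}

The first statement also covers any consistent global minimizer. For fractional white noise, the constraints in \eqref{var} are $\ip z1=0$ and $\ip zs=1$. Therefore
\begin{equation}\label{info}
1/v(K)=\min_{c\in\mathbb R}\|\Pi_K(s-c)\|^2 .
\end{equation}

\section{The first $m$ lags}

In this section $\{X_t\}$ is a fractional white noise. We calculate $v([m])$ and then compare it with the variance of every other set.

\subsection{Calculating the variance}

Let $d\neq0$. Put $a=-d$ and $m'=m$ if $d<1/4$, and put $a=1-d$ and $m'=m-1$ otherwise. With $\psi$ the digamma function, define
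\begin{gather*}
G=\frac{\Gamma(a+\frac12)}{\Gamma(a)},\qquad
A_n=\left[\frac{(n+a)\Gamma(n+2a)\Gamma(n+\frac12)}{\pi\,n!\,\Gamma(n+2a+\frac12)}\right]^{1/2},\qquad
b_n=\frac{GA_n}{n+a},\\
l_n=\psi(n+a)+\psi(n+a+1)-\psi(a)-\psi(a+\tfrac12)-\log4 .
\end{gather*}
Let $\xi_0,\xi_1,\dots$ be the orthonormal basis of $H$ obtained from $x^a\cos n\omega$, $n\geq0$, by the Gram--Schmidt procedure.

\begin{proposition}
For fractional white noise with $d\neq0$, we have $\ip1{\xi_n}=b_n$, $\ip s{\xi_n}=b_nl_n$ and
\begin{equation}\label{first}
\frac1{v([m])}=\sum_{n=0}^{m'}b_n^2(l_n-\bar l)^2,\qquad
\bar l=\frac{\sum_{n=0}^{m'}b_n^2l_n}{\sum_{n=0}^{m'}b_n^2}.
\end{equation}
As $m\to\infty$ with $d$ fixed, $v([m])-v_\infty\sim(4/\pi)v_\infty^2G^2(\log m)^2/m$. Proof in Appendix B.
\end{proposition}

\subsection{Comparison with other sets of lags}

Let $d<1/4$, $d\neq 0$. Then $f\cos k\omega$ is a positive multiple of $\xi_k+\sum_{n<k}J_{kn}\xi_n$, which defines the numbers $J_{kn}$. Put $\sigma_n=b_n(l_n-\bar l)$. The following lemma allows us to rule out a competing set without calculating its variance.

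\begin{lemma}
Choose square summable values $\zeta_n$ for the positive integers $n\notin K$. Put $\zeta_0=0$ and, recursively,
\begin{equation}\label{rec}
\zeta_k=-\sum_{n<k}J_{kn}\zeta_n,\qquad k\in K.
\end{equation}
If $\sum_{n\geq1}(\sigma_n-\zeta_n)^2<\sum_{n=1}^m\sigma_n^2$, then $v(K)>v([m])$.
\end{lemma}

\noindent{\it Proof.} By construction, $z=\sum\zeta_n\xi_n$ is orthogonal to $V_K$. Hence \eqref{info} gives $1/v(K)\leq\|s-\bar l-z\|^2=\sigma_0^2+\sum_{n\geq1}(\sigma_n-\zeta_n)^2$. Compare this with \eqref{first}. $\square$

\medskip
When $d<0$, the recursion \eqref{rec} turns out to be an average with nonnegative weights of total mass at most one. This gives a result for every $m$.

\begin{theorem}
For fractional white noise with $-1/2<d\leq0$ and every $m\geq1$, the set $[m]$ is the unique optimal set of $m$ lags. Proof in Appendix C.
\end{theorem}

When $d>0$ the weights change sign. For small $d$, moving the last lag from $m$ to $m+1$ reduces its coefficient by a fraction close to $1/m$. However, the new lag also recovers a fraction close to $2d$ of the omitted coefficient. The next theorem shows that this balance decides the comparison with all sets.

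\begin{theorem}
For every $\epsilon\in(0,1)$ there is an $m_0$ such that the following holds for fractional white noise and all $m\geq m_0$.
\begin{enumerate}
\item[(i)] If $-1/2<d\leq(1-\epsilon)/(2m)$, then $[m]$ is the unique optimal set of $m$ lags.
\item[(ii)] If $(1+\epsilon)/(2m)\leq d<1/2$, then $[m]$ is not optimal. One of the sets $[m-1]\cup\{m+1\}$ and $[m-1]\cup\{2m\}$ has a smaller variance.
\end{enumerate}
Proof in Appendix D.
\end{theorem}

\section{Optimal lags for long memory processes}

We now fix an ARFIMA$(p,d,q)$ process with $0<d<1/2$ and ask how far the variance can be reduced. The answer depends on the cost of imitating a constant sequence of weights by a sparse one.

For $\alpha\in\mathbb R^n$, regarded as one period of a sequence, let $\nu(\alpha)$ be the fraction of nonzero entries and put
$$\tilde\alpha_j=\frac1n\sum_{k=1}^n\alpha_ke^{-2\pi ijk/n},\qquad
\E(\alpha)=\sum_{j=1}^{n-1}f(2\pi j/n)^2|\tilde\alpha_j|^2 .$$
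We call $\alpha$ a {\it pattern} if its mean $\tilde\alpha_0$ is one. With $\beta=2+4d$, and with the infimum taken over patterns of all lengths, define
$$\Psi(t)=\inf_\alpha\{\E(\alpha)+t\nu(\alpha)\},\quad t\geq0,\qquad\qquad
\kappa=\int_0^\infty\Psi'(y^\beta)\,dy .$$
The function $\Psi$ is concave, so its derivative exists almost everywhere. Let $c_d=\Gamma(1+2d)\sin(\pi d)/\pi$.

\begin{theorem}
For an ARFIMA$(p,d,q)$ process as in Subsection 2.1, with $0<d<1/2$, we have $0<\kappa<\infty$ and, as $m\to\infty$,
\begin{equation}\label{opt}
\inf_{|K|=m}v(K)-v_\infty\sim\frac{4v_\infty^2c_d^2\,\kappa^{\beta}}{1+4d}\cdot\frac{(\log m)^2}{m^{1+4d}} .
\end{equation}
If $|K_m|=m$ and $v(K_m)-v_\infty$ is asymptotic to the right hand side, then for every $y>0$,
\begin{equation}\label{dens}
\frac{|K_m\cap[1,ym]|}{m}\to\int_0^y\Psi'\big((\kappa z)^\beta\big)\,dz .
\end{equation}
The integrand is a nonincreasing probability density. It equals one near the origin and is positive on all of $(0,\infty)$. Proof in Appendix E.
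\end{theorem}

Thus an optimal set contains almost all lags up to a fraction of $m$ and then thins out. A positive proportion of its lags exceeds any given multiple of $m$.

For fractional white noise, the constant can be enclosed between explicit bounds. The pattern $(h,0,\dots,0)$ of length $h$ describes lags with equal spacing $h$, and its cost is $E_h=\sum_{j=1}^{h-1}(2\sin(\pi j/h))^{-4d}$.

\begin{proposition}
For fractional white noise with $0<d<1/2$, let
$$t_h=h(h+1)(E_{h+1}-E_h),\qquad\kappa_0=\sum_{h=1}^\infty\frac{t_h^{1/\beta}}{h(h+1)} .$$
Then $(8/9)^{1+4d}\kappa_0^\beta\leq\kappa^\beta\leq\kappa_0^\beta$. Proof in Appendix F.
\end{proposition}

The upper bound is what equally spaced patterns achieve. By \eqref{opt}, the gap between the bounds corresponds to increasing $m$ by one eighth.

\section{Numerical illustration}

The choice of lags can matter already for $m=2$. Table 1 evaluates $v(K)$ at the two values of $d$ used in the simulations of Lana {\it et al.} (2018). For $d=0.4$, the two lags $1$ and $10$ give a smaller asymptotic variance than the first eight lags together. These numbers are not used in the proofs.

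\begin{table}[h]
\centering
\caption{Asymptotic variance for fractional white noise. The efficiency bound is $0.608$.}
\medskip
\begin{tabular}{c|cc|ccc}
\hline\hline
&\multicolumn{2}{c|}{$d=0.2$}&\multicolumn{3}{c}{$d=0.4$}\\
\hline
$K$&$\{1,2\}$&$\{1,20\}$&$\{1,2\}$&$\{1,\dots,8\}$&$\{1,10\}$\\
$v(K)$&0.725&0.711&4.20&1.21&1.19\\
\hline\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

For fractional white noise, we have shown that the first $m$ lags are optimal for every $m$ when $d\leq0$, and that for large $m$ they lose this property near $d=1/(2m)$. For ARFIMA processes with long memory, we have obtained the sharp asymptotic limit to what a change of lags can achieve.

Theorems 1 and 2 do not cover models with an ARMA component. All the results let $T\to\infty$ before $m$ varies, and distant lags require long series. Future work could locate the threshold for each finite $m$ and study the choice of lags at a given sample size.

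\appendix

\section{Proof of Proposition 1}

For $P=\sum_kP^{(k)}\cos k\omega$, let $Q_T(P)=\sum_kP^{(k)}\hat\gamma_k$. Then $\hat\tau_k=Q_T(P_k)/Q_T(P_*)$, where $(P_k,P_*)$ is $(\cos k\omega,1)$ if $d<1/4$ and $(1-\cos k\omega,1-\cos k_1\omega)$ otherwise. Hence
$$\hat\tau_k-\tau_k=Q_T(P_k-\tau_kP_*)/Q_T(P_*).$$
Put $z_k=f(P_k-\tau_kP_*)/\ip f{P_*}$. These functions form a basis of $\{z\in V_K:\ip z1=0\}$.

For $d<1/4$, Bartlett's formula (Hosking, 1996), written in spectral form, states that $\sqrt T(\hat\tau-\tau)$ is asymptotically normal with mean zero and $C_{kn}=\ip{z_k}{z_n}$. For $d\geq1/4$, note that
\begin{equation}\label{incr}
\hat\gamma_0-\hat\gamma_k=\frac1{2(T-k)}\sum_{t=1}^{T-k}(X_{t+k}-X_t)^2+O_{L^1}(1/T).
\end{equation}
So if $P(0)=0$, then $Q_T(P)$ agrees up to $O_p(1/T)$ with the same statistic for the polynomial $P/x$ and the differenced series. That series has spectral density proportional to $xf$ and absolutely summable moving average coefficients. Bartlett's formula for such series (Brockwell and Davis, 1991, Theorem 7.2.1) gives the same limit.

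Differentiation under the integral gives $D_{kj}=\ip{z_k}{s_j}$. For $z=\sum c_kz_k$ we therefore have $c'Cc=\|z\|^2$, and $D'c=\mathbf e_d$ is equivalent to $\Pi_Sz=s^*$. This proves \eqref{var}.

Next, $\tau_T-\tau=o(T^{-1/2})$ uniformly near the true parameter. For $d\geq1/4$ this follows from \eqref{incr}. For $d<1/4$ we have $\gamma_k=O(k^{2d'-1})$ locally uniformly, for some $d'\in(0,1/4)$. Thus $\mathrm{Cov}(X_t,\bar X)$, and with it $E(\hat\gamma_k)-\gamma_k$, is $O(T^{2d'-1})$.

Both estimators therefore minimize $|W^{1/2}(\hat\tau-\tau(\lambda))|$ up to $o(T^{-1/2})$. If $D$ has full column rank, this implies $\hat\lambda-\lambda=O_p(T^{-1/2})$ in a small neighborhood. Linearizing $\tau$ gives
$$\hat\lambda-\lambda=(D'WD)^{-1}D'W(\hat\tau-\tau)+o_p(T^{-1/2}),$$
and the Gauss--Markov theorem completes the proof. $\square$

\section{Proof of Proposition 2}

Put $y=x/4$, so that $\ip{z}{1}=(2\pi)^{-1}\int_0^1z\,y^{-1/2}(1-y)^{-1/2}dy$. Then $\xi_n=(2\pi/h_n)^{1/2}y^aR_n$, where $R_n=P_n^{(2a-1/2,-1/2)}(1-2y)$ is a Jacobi polynomial. We use Rodrigues' formula and the value of the norm (Szeg\H{o}, 1975, Section 4.3):
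\begin{gather*}
y^{2a-1/2}(1-y)^{-1/2}R_n=\frac1{n!}\frac{d^n}{dy^n}\big[y^{n+2a-1/2}(1-y)^{n-1/2}\big],\\
h_n=\frac{\Gamma(n+2a+\frac12)\Gamma(n+\frac12)}{(2n+2a)\,n!\,\Gamma(n+2a)} .
\end{gather*}
Integrating by parts $n$ times, we obtain, for $\varepsilon>-a-1/2$,
\begin{equation}\label{mom}
\ip{x^\varepsilon}{\xi_n}=4^\varepsilon A_n\frac{\Gamma(a+\frac12+\varepsilon)\Gamma(n+a-\varepsilon)}{\Gamma(a-\varepsilon)\Gamma(n+a+1+\varepsilon)} .
\end{equation}
At $\varepsilon=0$ this equals $b_n$ and has derivative $-b_nl_n$. Since $V_{[m]}$ is spanned by $\xi_0,\dots,\xi_{m'}$, Equation \eqref{first} follows from \eqref{info}.

We also record that $A_n^2\to1/\pi$ and
\begin{equation}\label{ratio}
\frac{A_{n+1}^2}{A_n^2}=1+\frac{a(1-2a)}{(n+a)(n+1)(2n+4a+1)},\qquad
l_{n+1}-l_n=\frac1{n+a}+\frac1{n+a+1}.
\end{equation}
As $\sum_{n\geq0}b_n^2l_n=\ip s1=0$, we have $\bar l=O(m^{-1}\log m)$. Consequently,
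$$\frac1{v_\infty}-\frac1{v([m])}=\sum_{n>m'}b_n^2l_n^2+\bar l^{\,2}\sum_{n\leq m'}b_n^2\sim\frac{4G^2(\log m)^2}{\pi m}.\quad\square$$

\section{Proof of Theorem 1}

For $d=0$, the expansion $s=2\sum_{k\geq1}k^{-1}\cos k\omega$ gives $1/v(K)=\sum_{k\in K}k^{-2}$, and the result is clear. Let $d<0$, so that $0<a<1/2$. For $0<\varepsilon<1$ and $k\geq0$, we have the classical formula
\begin{equation}\label{four}
\frac1{2\pi}\int_{-\pi}^\pi x^\varepsilon\cos k\omega\,d\omega=-\frac{\Gamma(1+2\varepsilon)\sin\pi\varepsilon}{\pi}\,\frac{\Gamma(k-\varepsilon)}{\Gamma(k+1+\varepsilon)} .
\end{equation}
We divide the proof in three parts.

\medskip
\textbf{Part 1}: $J_{kn}\leq0$ and $\sum_{n<k}|J_{kn}|\leq1$.

By \eqref{four} with $\varepsilon=2a$, the Gram matrix $M$ of the functions $f\cos k\omega$ is negative off the diagonal. Its Cholesky factor $L_{kn}=\ip{f\cos k\omega}{\xi_n}$ satisfies $L_{kn}L_{nn}=M_{kn}-\sum_{j<n}L_{kj}L_{nj}$. By induction on $n$, $L_{kn}\leq0$ for $k>n$. Hence $J_{kn}=L_{kn}/L_{kk}\leq0$.

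By \eqref{mom}, $\eta_n=\ip{x^{-a}}{\xi_n}$ is a positive constant times $A_n\Gamma(n+2a)/n!$. With $z=(1-2a)/(n+1)$, Equation \eqref{ratio} gives $\eta_{n+1}^2/\eta_n^2\leq(1+z)(1-z)^2<1$. For $k\geq1$ we have $\ip{x^{-a}}{f\cos k\omega}=0$. Therefore
$$\eta_k=\sum_{n<k}|J_{kn}|\eta_n\geq\eta_k\sum_{n<k}|J_{kn}| .$$

\textbf{Part 2}: $\sigma_1>\sigma_2>\dots>0$.

The sequence $l_n$ increases and $\sum b_n^2l_n=0$, so $\bar l\leq0$. The quantity $l_1=1/a+\psi(a+2)-\psi(a+\frac12)-\log4$ decreases in $a$. Its value at $a=1/2$ gives $l_1\geq14/3-4\log2>1.89$, and then $l_2>2.9$. In particular $\sigma_n>0$ for $n\geq1$.

Let $N=n+a$. The number $N(l_{n+1}-l_n)=(2N+1)/(N+1)$ is at most $8/5$ for $n=1$, and at most $2$ for all $n$. So $(l_{n+1}-\bar l)/(l_n-\bar l)\leq1+0.85/N$ for $n\geq1$. Also $A_{n+1}/A_n\leq1+1/(96N)$ by \eqref{ratio}. Thus
$$\frac{\sigma_{n+1}}{\sigma_n}\leq\frac N{N+1}\Big(1+\frac1{96N}\Big)\Big(1+\frac{0.85}N\Big)<1 .$$

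\textbf{Part 3}: The comparison.

Let $K\neq[m]$ have $m$ elements and fix $t\in(\sigma_{m+1},\sigma_m)$. In Lemma 1, take $\zeta_n=\min(\sigma_n,t)$ for $n\notin K$. By Part 1 and induction, $0\leq\zeta_n\leq t$ for all $n$. Therefore $(\sigma_n-\zeta_n)^2$ is
\begin{itemize}
\item at most $\sigma_n^2$ for $n\in[m]\cap K$;
\item equal to $(\sigma_n-t)^2<\sigma_n^2-t^2$ for $n\in[m]\setminus K$;
\item at most $t^2$ for $n\in K\setminus[m]$;
\item zero for the remaining $n\geq1$.
\end{itemize}
The second and third sets have the same positive number of elements, so Lemma 1 applies. $\square$

\section{Proof of Theorem 2}

By Theorem 1 we may take $d>0$. All estimates below are uniform in $d$ over the stated ranges.

\medskip
\textbf{Part 1}: Preliminary estimates.

For $n\geq1$, Equation \eqref{ratio} gives $A_n=\pi^{-1/2}(1+O(|a|n^{-2}))$, and so $b_n=O(1/n)$. For $d\geq1/4$ we have $l_n=2\log n+O(1)$. For $d<1/4$,
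\begin{equation}\label{small}
l_n=2\log n-1/d+O(1),\qquad G=-d\sqrt\pi\,(1+O(d)).
\end{equation}
If $K\supset[m-1]$, then $\|1-\Pi_K1\|=O(m^{-1/2})$. Since $\ip s1=0$, the minimizer in \eqref{info} satisfies
\begin{equation}\label{cent}
c=\ip s{\Pi_K1}/\|\Pi_K1\|^2=O(m^{-1/2}).
\end{equation}
This applies in particular to $\bar l$.

We use two classical expansions. First, $R_n$ is a multiple of the Gegenbauer polynomial $C_{2n}^{(2a)}(\cos(\omega/2))$, and hence (Szeg\H{o}, 1975, Sections 4.1 and 4.9)
\begin{equation}\label{geg}
R_n\ \propto\ \sum_{k=-n}^n\frac{(2a)_{n-k}(2a)_{n+k}}{(n-k)!\,(n+k)!}e^{ik\omega},
\end{equation}
where $(\cdot)_j$ is the rising factorial. Second, the connection formula for Jacobi polynomials with a common second parameter (Andrews {\it et al.}, 1999, Section 7.1) gives, for $k\geq1$,
$$\cos k\omega\ \propto\ \sum_{n=0}^k\frac{(-2a)_{k-n}}{(k-n)!}\,\frac{\Gamma(k+n)}{\Gamma(k+n+2a+1)}\,\frac{(n+a)\Gamma(n+2a)}{\Gamma(n+\frac12)}R_n .$$

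Let $d\leq1/8$ and $1\leq n<k$. With $N_n=(n-d)\Gamma(n-2d)/(n!A_n)$, the last formula becomes
$$J_{kn}=\frac{(2d)_{k-n}}{(k-n)!}\,\frac{\Gamma(k+n)\Gamma(2k+1-2d)}{\Gamma(k+n+1-2d)\Gamma(2k)}\,\frac{N_n}{N_k}.$$
Up to factors $1+O(d)$, uniformly in $j\geq1$, the quantities $(2d)_j/j!$, $\Gamma(j)/\Gamma(j+1-2d)$ and $N_j$ equal $2dj^{2d-1}$, $j^{2d-1}$ and $\sqrt\pi j^{-2d}$, respectively. Hence
\begin{equation}\label{J}
0<J_{kn}\leq(1+O(d))\,k^{4d}\frac{4dk}{k^2-n^2}.
\end{equation}

\textbf{Part 2}: For $d\leq1/8$, the sequence in Lemma 1 satisfies
\begin{equation}\label{hit}
|\zeta_k|\leq\sum_{1\leq n<k,\ n\notin K}J_{kn}|\zeta_n|,\qquad k\in K.
\end{equation}

By linearity we may assume that $\zeta_n\geq0$ for $n\notin K$. Since $-1<2a<0$, the coefficients in \eqref{geg} with $|k|<n$ have the sign opposite to the leading one. This means that $(\mathrm{Id}+J)^{-1}=\mathrm{Id}-Q$, with $Q$ nonnegative and strictly lower triangular.

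Put $\chi=(\mathrm{Id}+J)\zeta$. It vanishes on $K\cup\{0\}$ and satisfies $\chi=\zeta+Q\chi$. By induction $\chi\geq0$, and so $\zeta_k=-(Q\chi)_k\leq0$ on $K$. Dropping the terms with $n\in K$ from $-\zeta_k=\sum_{n<k}J_{kn}\zeta_n$ gives \eqref{hit}.

\medskip
\textbf{Part 3}: Proof of (i).

Let $0<d\leq(1-\epsilon)/(2m)$. By \eqref{small} and \eqref{cent}, $\sigma_n=(1+O(d\log 2n))/n$ for all $n\geq1$. For $n\leq m^2$, Equation \eqref{ratio} also gives $\sigma_{n+1}/\sigma_n=n/(n+1)+O(d/n)$. So, uniformly in $1\leq i<k\leq m^2$,
\begin{equation}\label{drop}
\sigma_k>0,\qquad\sigma_i-\sigma_k=(1+o(1))\frac{k-i}{ik}.
\end{equation}

Let $K=\{k_1<\dots<k_m\}\neq[m]$. For $n\notin K$ take $\zeta_n=\sigma_n$, except that $\zeta_1=\sigma_1/2$ if $1\notin K$. If $k_i=i$, then $\zeta_{k_i}=0$. We claim that
\begin{equation}\label{claim}
|\sigma_k|+|\zeta_k|<\sigma_i\qquad\text{whenever }k=k_i>i.
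\end{equation}

Suppose first that $k\leq m^2$. We have $\max(n,2)(k^2-n^2)\geq2(k-1)^2$ for $1\leq n<k$; by concavity it suffices to check $n=1,2,k-1$. The sum in \eqref{hit} has exactly $k-i$ terms. Thus \eqref{J} gives
$$|\zeta_k|\leq(1+o(1))(k-i)\frac{2dk}{(k-1)^2}\leq(1+o(1))\,2d(m+3)\,\frac{k-i}{ik},$$
where we used $ik^2/(k-1)^2\leq(i+1)^2/i\leq m+3$. Since $2dm\leq1-\epsilon$, the claim follows from \eqref{drop}.

If $k>m^2$, then \eqref{J} and \eqref{hit} give $|\sigma_k|+|\zeta_k|=O(k^{4d-1}\log^2k)=o(1/m)$. As $\sigma_i\geq\sigma_m\sim1/m$, the claim holds again.

If $1\in K$, squaring and summing gives the hypothesis of Lemma 1. If $1\notin K$, there is an additional term $\sigma_1^2/4$. In that case the bounds above give $|\sigma_{k_1}|+|\zeta_{k_1}|\leq1/2+o(1)$. So $\sigma_1^2/4+(\sigma_{k_1}-\zeta_{k_1})^2<\sigma_1^2$, and Lemma 1 still applies.

\medskip
\textbf{Part 4}: Proof of (ii).

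Put $n=m'$ and $K=[m-1]\cup\{k\}$, with $k>m$. Let $z$ span the orthogonal complement of $V_{[m-1]}$ in $V_K$. Let $c$ be the minimizer in \eqref{info} for $K$, and now write $\sigma_j=b_j(l_j-c)$. Since $1/v([m])\leq\|\Pi_{[m]}(s-c)\|^2$, it suffices to show that
\begin{equation}\label{goal}
|\ip{s-c}z|>|\sigma_n|\,\|z\| .
\end{equation}

Suppose first that $|l_n|\geq m^{-1/4}$, and take $k=m+1$. By \eqref{geg}, the ratio of the second cosine coefficient of $R_{n+1}$ to the leading one is $2a(1+O(1/m))$. Multiplication by $x$ subtracts $2$ from this ratio. So the ratio for $\xi_{n+1}/f$ is $-2d(1+O(1/m))$ in both ranges of $d$. The leading cosine coefficients of consecutive orthonormal Jacobi polynomials have ratio $1+O(1/m)$. We may therefore take
$$z=\xi_{n+1}+r\xi_n,\qquad r=2d(1+O(1/m)).$$
By \eqref{ratio} and \eqref{cent}, $\sigma_{n+1}/\sigma_n=1-1/m+O(m^{-2}+(m|l_n|)^{-1})$. As $\|z\|\leq1+r^2/2$, Inequality \eqref{goal} follows from
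$$r(1-r/2)>1/m+O\big(m^{-2}+(m|l_n|)^{-1}\big).$$
If $d\leq m^{-1/2}$, then $|l_n|\to\infty$ by \eqref{small}, and this holds because $2d\geq(1+\epsilon)/m$. If $d>m^{-1/2}$, the left side is at least $m^{-1/2}/2$ and the right side is $O(m^{-3/4})$.

Suppose now that $|l_n|<m^{-1/4}$. By Part 1, this forces $d\sim1/(2\log m)$ and $n=m$. Take $k=2m$ and $z=\xi_k+\sum_{m\leq j<k}J_{kj}\xi_j$. By \eqref{J}, the coefficients are positive and have a bounded sum, so $\|z\|=O(1)$. For $m\leq j\leq k$, the ratios $b_j/b_m$ are positive and bounded, and $b_k/b_m\to1/2$. The numbers $l_j-c$ increase from $O(m^{-1/4})$ to $2\log2+o(1)$. Hence $\ip{s-c}z/b_m\geq\log2-o(1)$, whereas $\sigma_m/b_m\to0$. This proves \eqref{goal}. $\square$

\section{Proof of Theorem 3}

Write $w=f^2$, $U(y)=y^{-1-2d}$ and $\delta(K)=\|s^*-\Pi_Ks^*\|$. For a sequence $r$ on $\mathbb Z$, write $\hat r=\sum r_ke^{ik\omega}$. In this appendix, $C$ denotes constants that do not depend on $m$. Define
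$$F_n(\omega)=\frac{\sin^2(n\omega/2)}{n^2\sin^2(\omega/2)},\qquad
w_n(\omega)=\sum_{j=1}^{n-1}w(2\pi j/n)F_n(\omega-2\pi j/n).$$
We begin with a lemma.

\begin{lemma}
For every $\eta>0$ and $n_0$, there is a finite set of integers $n\geq n_0$ over which the average of $w_n$ is at most $(1+\eta)w$ at every $0<|\omega|\leq\pi$.
\end{lemma}

\noindent{\it Proof.} Represent the nodes $2\pi j/n$ in $[-\pi,\pi]$. The numbers $F_n(\omega-2\pi j/n)$, $0\leq j<n$, sum to one, and $w\asymp|\omega|^{-4d}$. Hence $w_n/w\leq C(n|\omega|)^{4d}$.

Now let $N=n|\omega|\to\infty$. The nodes within circular distance $|\omega|/\sqrt N$ of $\omega$ contribute at most $1+o(1)$ to $w_n/w$. The other nodes of modulus at least $|\omega|/2$ contribute $O(N^{-1/2})$. The remaining ones contribute at most $CN^{-2}\sum_{j\leq N}(N/j)^{4d}=O(N^{2d-1})$.

So there is an $R>1$ such that $w_n\leq(1+\eta/2)w$ unless $1/R\leq n|\omega|\leq R$. In this exceptional range, $w_n\leq CR^{4d}w$. Take a geometric progression of integers with ratio above $R^2$. Each $\omega$ is exceptional for at most one of them, so a long enough progression works. $\square$

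\medskip
\textbf{Part 1}: Reduction to $\delta(K)$.

If $\Pi_Sz=s^*$, then $\|z\|^2=v_\infty+\|z-s^*\|^2$. So \eqref{var} gives $v(K)-v_\infty\geq\delta(K)^2$ for every $K$.

Suppose now that $K\supset[n]$ and $n\to\infty$. The functions $g\xi_j$ span a dense subspace of $H$, so the norm $\eta$ of $\mathrm{Id}-\Pi_K$ on $S$ tends to zero. Then $\Pi_S\Pi_K$ is invertible on $S$, which also shows that $D$ has full column rank. The solution $z_0\in S$ of $\Pi_S\Pi_Kz_0=\Pi_S(s^*-\Pi_Ks^*)$ has norm at most $\eta\delta(K)/(1-\eta^2)$. Taking $z=\Pi_K(s^*+z_0)$ in \eqref{var}, we find that $v(K)-v_\infty=(1+o(1))\delta(K)^2$ for such sets.

Write $s^*/f=\hat u$. The functions $s^*+v_\infty\log x$ and $1/g$ have exponentially decreasing Fourier coefficients, and $g(0)=1$. Equation \eqref{four} and its derivative in $\varepsilon$ therefore give
$$u_k\sim-2v_\infty c_dk^{-1-2d}\log k .$$
In particular, $u_k/u_m=U(k/m)+o(1)$ uniformly for $k/m$ in compact subsets of $(0,\infty)$. The right hand side of \eqref{opt} is asymptotic to $mu_m^2\kappa^\beta/(\beta-1)$.

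\medskip
\textbf{Part 2}: Properties of $\Psi$.

The function $\Psi$ is concave, nondecreasing and 1-Lipschitz. Let $w_0=\min w>0$. The Parseval identity and the Cauchy--Schwarz inequality give $\E(\alpha)\geq w_0(1/\nu(\alpha)-1)$ for every pattern. So $\Psi(t)=t$ for $t\leq w_0$, and $\Psi$ is unbounded. Thus $\Psi'$ equals one near zero and is always positive.

The pattern $(h,0,\dots,0)$ has cost at most $C\sum_{j\leq h}(h/j)^{4d}\leq Ch^{1+2d}$. Optimizing over $h$ gives $\Psi(t)\leq Ct^{(1+2d)/(2+2d)}$ for $t\geq1$. Hence the following integral is finite, and scaling and integration by parts give
\begin{equation}\label{Phi}
\Phi(t):=\int_0^\infty y^{-\beta}\Psi(ty^\beta)\,dy=\frac{\beta\kappa}{\beta-1}\,t^{1-1/\beta}.
\end{equation}
This proves that $0<\kappa<\infty$, as well as the stated properties of the density.

\medskip
\textbf{Part 3}: For any finite sets $K_m$ and any positive step function $t(y)$ with finitely many jumps,
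\begin{equation}\label{low}
\liminf_{m\to\infty}\left[\frac{\delta(K_m)^2}{mu_m^2}+\frac1m\sum_{k\in K_m}t(k/m)\right]\geq\int_0^\infty y^{-\beta}\Psi\big(t(y)y^\beta\big)\,dy .
\end{equation}

We may work along a subsequence on which the bracket is bounded. Write $\Pi_{K_m}s^*=u_mf\hat\alpha$ and $r=u/u_m-\alpha$. These sequences are even, $\alpha_k=0$ for positive $k\notin K_m$, and
$$\frac1{4\pi}\int w|\hat r|^2=\frac{\delta(K_m)^2}{u_m^2}=O(m).$$
Fix $n$, and consider the windows $r^l=(r_{l+1},\dots,r_{l+n})$ and $\alpha^l=(\alpha_{l+1},\dots,\alpha_{l+n})$. By the Parseval identity,
$$\sum_{l\in\mathbb Z}|\tilde r^l_j|^2=\frac1{2\pi}\int|\hat r(\omega)|^2F_n(\omega-2\pi j/n)\,d\omega .$$
Using evenness and the bound $F_n\leq(\pi/(n|\omega|))^{4d}$, we obtain
\begin{equation}\label{win}
\sum_{l\geq0}\E(r^l)\leq\frac1{4\pi}\int w_n|\hat r|^2=O(m),\qquad
\sum_{l\geq0}|\tilde r^l_0|^2\leq Cmn^{-4d},
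\end{equation}
where the last constant does not depend on $n$.

Fix $0<\epsilon<Y$ and $0<\eta<1/2$, and restrict $l$ to $[\epsilon m,Ym]$. On each such window, $u_k/u_m=U(l/m)+o(1)$ uniformly. Since $\E^{1/2}$ is a seminorm that vanishes on constants, $\sum\E(\alpha^l)\leq\sum\E(r^l)+o(m)$.

By \eqref{win}, all but $C_{\eta,Y}mn^{-4d}$ of these windows satisfy $|\tilde r^l_0|\leq\eta U(Y)$. For them, and for large $m$, the mean of $\alpha^l$ is at least $(1-2\eta)U(y)$, where $y=l/m$. Dividing $\alpha^l$ by its mean gives a pattern, so
$$\E(\alpha^l)+t(y)\nu(\alpha^l)\geq(1-2\eta)^2y^{-\beta}\Psi\big(t(y)y^\beta\big).$$
The right side is at most $\max t$. Moreover, $\sum_lt(l/m)\nu(\alpha^l)\leq\sum_{k\in K_m}t(k/m)+O(n)$. Summing over $l$ gives
$$\frac1{4\pi m}\int w_n|\hat r|^2+\frac1m\sum_{k\in K_m}t(k/m)\geq(1-2\eta)^2\int_\epsilon^Yy^{-\beta}\Psi\big(t(y)y^\beta\big)dy-C'_{\eta,Y}n^{-4d}-o(1).$$
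Average this over the integers $n$ of Lemma 2. Let $m\to\infty$, then $n_0\to\infty$, and finally $\eta,\epsilon\to0$ and $Y\to\infty$. This proves \eqref{low}.

Let $(L,M)$ be a finite limit point of $(\delta(K_m)^2/(mu_m^2),|K_m|/m)$. For constant $t$, Inequality \eqref{low} gives $L+tM\geq\Phi(t)$. Optimizing over $t$ yields $M>0$ and
\begin{equation}\label{LM}
L\geq\kappa^\beta M^{1-\beta}/(\beta-1).
\end{equation}
With $M=1$ and Part 1, this is the lower bound in \eqref{opt}.

\medskip
\textbf{Part 4}: Construction of the lags.

Fix $t=\kappa^\beta$, small $\eta,\epsilon>0$ and a large $Y=2^{i_0}$. We approximate $u$ by an even sequence of finite support, treating four ranges of positive lags. The constant term $u_0$ is retained.

{\it Lags up to $\epsilon m$.} We use all of them, with weights $u_k$.

{\it Lags in $(\epsilon m,Ym]$.} By continuity and compactness, $[\epsilon,Y]$ splits into finitely many intervals $\Delta$, each with a pattern $\alpha$ such that
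$$y^{-\beta}\E(\alpha)+t\nu(\alpha)\leq y^{-\beta}\Psi(ty^\beta)+\eta/Y,\qquad y\in\Delta.$$
Cut the integers of $m\Delta$ into cells of one period. On each cell use the weights $\bar u\alpha$, where $\bar u$ is the mean of $u$ on the cell. The $O(1)$ leftover lags keep the weights $u_k$.

Let $r$ be the even error sequence for this range, divided by $u_m$. It sums to zero on each cell, where it equals $U(k/m)(1-\alpha_k)+o(1)$, with $\alpha$ extended periodically. Consider the measures $|\hat r|^2d\omega/(4\pi m)$ on the circle. Their Fourier coefficients are $m^{-1}\sum_{k>0}r_kr_{k+h}$ for large $m$. It follows that they converge weakly to the measure in which each $\Delta$, with a pattern of length $n$, places mass $|\tilde\alpha_j|^2\int_\Delta U^2$ at $2\pi j/n$, $0<j<n$.

The partial sums of $r$ are bounded and vanish outside $[-Ym,Ym]$. Hence the integrals of $1/x$ against these measures are bounded. As $w=o(1/x)$ at the origin, $w$ is uniformly integrable, and
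$$\|f\hat r\|^2/m\to\sum_\Delta\E(\alpha)\int_\Delta y^{-\beta}dy .$$

{\it Lags in $(2^im,2^{i+1}m]$, for $i_0\leq i<i_1=\lceil(3/d)\log_2m\rceil$.} Cut the block into at most $m/i^2+1$ cells of length at most $h=2^ii^2$. Use only the last lag of each cell, with the sum of $u$ over the cell as its weight. On the block, $|u_k/u_m|\leq U_i:=Ci2^{-i(1+2d)}$. The error $r$, normalized as before, and its partial sums $R$ satisfy
$$\sum r_k^2\leq C2^im\,hU_i^2,\qquad\sum R_k^2\leq C2^im\,h^2U_i^2 .$$
Since $w\leq Cx^{-2d}$ and $|\hat R|^2=|\hat r|^2/x$, H\"older's inequality gives
$$\|f\hat r\|^2\leq C\Big(\sum r_k^2\Big)^{1-2d}\Big(\sum R_k^2\Big)^{2d}\leq Cm\,i^62^{-2di}.$$
For large $i_0$, the sum of these norms is an arbitrarily small multiple of $\sqrt m$. The number of lags used is at most $m/(i_0-1)+i_1$.

{\it Lags above $N=2^{i_1}m$.} None is used. We replace each $\cos k\omega$ in $\hat u$ by the constant $\iota$, where $\iota=0$ if $d<1/4$ and $\iota=1$ otherwise. In both cases $\|f(\cos k\omega-\iota)\|\leq Ck^d$; in the second case use $(1-\cos k\omega)^2\leq C|k\omega|^{2d}$. The error has norm at most
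$$C\sum_{k>N}|u_k|k^d=O(N^{-d}\log N)=o(\sqrt m\,|u_m|).$$

We add the errors by the triangle inequality. With suitable $\eta$, $\epsilon$ and $i_0$, every limit point $(L,M)$ of the resulting sets satisfies $L+tM\leq\Phi(t)+\eta'$, for any given $\eta'>0$. The function $\kappa^\beta M^{1-\beta}/(\beta-1)+tM$ is strictly convex, with minimum $\Phi(t)$ at $M=1$. By \eqref{LM}, $(L,M)$ is therefore arbitrarily close to $(\kappa^\beta/(\beta-1),1)$.

Finally, apply the construction with a scale slightly smaller than $m$, and add lags until there are exactly $m$. Adding lags does not increase $\delta$. The sets contain a growing initial block, so Part 1 gives the upper bound in \eqref{opt}.

\medskip
\textbf{Part 5}: The limiting density.

Let $K_m$ be as in the statement. By Parts 1 and 3, $\delta(K_m)^2/(mu_m^2)+\kappa^\beta\to\Phi(\kappa^\beta)$. Apply \eqref{low} to the step function equal to $\kappa^\beta+h$ on $(0,y]$ and to $\kappa^\beta$ elsewhere, where $|h|<\kappa^\beta$. We obtain
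$$\liminf_{m\to\infty}\frac{h\,|K_m\cap[1,ym]|}{m}\geq\int_0^yz^{-\beta}\Big[\Psi\big((\kappa^\beta+h)z^\beta\big)-\Psi\big(\kappa^\beta z^\beta\big)\Big]dz .$$
Divide by $h$ and let $h\to0$ from each side. Dominated convergence gives \eqref{dens}. $\square$

\section{Proof of Proposition 3}

Let $\alpha$ be a pattern of length $n$. Write $1/\nu(\alpha)=h+z$, with $h$ a positive integer and $0\leq z<1$. We first show that
\begin{equation}\label{mix}
\E(\alpha)\geq(1-z)E_h+zE_{h+1}.
\end{equation}
We have $x^{-2d}=\pi^{-1}\sin(2\pi d)\int_0^\infty t^{-2d}(x+t)^{-1}dt$. So it suffices to prove \eqref{mix} with $f^2$ replaced by $1/(x+t)$, where $t=2\cosh\vartheta-2$ and $\vartheta>0$. We may then include the term $j=0$, which is the same for all patterns. The cost becomes $n^{-1}\alpha'L^{-1}\alpha$, where $(Ly)_k=2y_k\cosh\vartheta-y_{k-1}-y_{k+1}$ with periodic indices.

Let $y=1$ on the support of $\alpha$, and let $Ly=0$ elsewhere. Across a gap of length $j$ between consecutive support points, $y$ takes the values $\cosh((i-j/2)\vartheta)/\cosh(j\vartheta/2)$, $0\leq i\leq j$. Hence $y'Ly=2\sinh\vartheta\sum_{\rm gaps}T_j$, where $T_j=\tanh(j\vartheta/2)$. The gaps are integers with mean $h+z$, and $T_j$ is concave in $j$. By the Cauchy--Schwarz inequality,
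$$\frac{2\sinh\vartheta}n\,\alpha'L^{-1}\alpha\geq\frac n{\sum_{\rm gaps}T_j}\geq\frac{h+z}{(1-z)T_h+zT_{h+1}}\geq(1-z)\frac h{T_h}+z\frac{h+1}{T_{h+1}} .$$
The last step is Chebyshev's sum inequality, since $T_j$ and $j/T_j$ both increase. For the pattern $(h,0,\dots,0)$ there is equality throughout. This proves \eqref{mix}.

Put $\Psi_0(t)=\min_h(E_h+t/h)$. Since
$$\frac{1-z}h+\frac z{h+1}=\nu(\alpha)\Big(1+\frac{z(1-z)}{h(h+1)}\Big)\leq\frac98\,\nu(\alpha),$$
Inequality \eqref{mix} gives $\Psi_0(8t/9)\leq\Psi(t)\leq\Psi_0(t)$.

The function $h/T_h$ is increasing and convex in $h$, and hence convex in $1/h$. The same is therefore true of $E_h$, so $t_h$ increases. Thus $\Psi_0'(t)=\sum_{h:\,t_h>t}1/(h(h+1))$ almost everywhere, and $\int_0^\infty\Psi_0'(y^\beta)dy=\kappa_0$. Applying \eqref{Phi} to $\Psi$ and to $\Psi_0$ gives $(8/9)^{1-1/\beta}\kappa_0\leq\kappa\leq\kappa_0$. $\square$

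\section*{References}

\begingroup
\leftskip 0.2in
\parindent -0.2in

\leavevmode\hskip-0.2in Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. {\it The Annals of Statistics} 2, 1095-1107.

Andersen, T. G. \& S{\o}rensen, B. E. (1996). GMM estimation of a stochastic volatility model: a Monte Carlo study. {\it Journal of Business \& Economic Statistics} 14, 328-352.

Andrews, G. E., Askey, R. \& Roy, R. (1999). {\it Special Functions}. Cambridge: Cambridge University Press.

Brockwell, P. J. \& Davis, R. A. (1991). {\it Time Series: Theory and Methods}, 2nd ed. New York: Springer-Verlag.

Granger, C. W. J. \& Joyeux, R. (1980). An introduction to long-memory time series models and fractional differencing. {\it Journal of Time Series Analysis} 1, 15-29.

Hosking, J. R. M. (1981). Fractional differencing. {\it Biometrika} 68, 165-176.

Hosking, J. R. M. (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. {\it Journal of Econometrics} 73, 261-284.

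Hubbard, J. (1978). Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. {\it Physical Review B} 17, 494-505.

Kakizawa, Y. \& Taniguchi, M. (1994). Asymptotic efficiency of the sample covariances in a Gaussian stationary process. {\it Journal of Time Series Analysis} 15, 303-311.

Kent, J. T. \& Wood, A. T. A. (1997). Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. {\it Journal of the Royal Statistical Society B} 59, 679-699.

Lana, G. C., Franco, G. C. \& Ndreca, S. (2018). Bias corrected minimum distance estimator for short and long memory processes. arXiv:1809.07415.

Mayoral, L. (2007). Minimum distance estimation of stationary and non-stationary ARFIMA processes. {\it Econometrics Journal} 10, 124-148.

Porat, B. (1987). Some asymptotic properties of the sample covariances of Gaussian autoregressive moving-average processes. {\it Journal of Time Series Analysis} 8, 205-220.

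Sacks, J. \& Ylvisaker, D. (1966). Designs for regression problems with correlated errors. {\it The Annals of Mathematical Statistics} 37, 66-89.

Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. Providence: American Mathematical Society.

Tieslau, M. A., Schmidt, P. \& Baillie, R. T. (1996). A minimum distance estimator for long-memory processes. {\it Journal of Econometrics} 71, 249-264.

Zevallos, M. \& Palma, W. (2013). Minimum distance estimation of ARFIMA processes. {\it Computational Statistics and Data Analysis} 58, 242-256.

\endgroup

\end{document}
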